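# An Elementary Proof of the Joint Marginal Expansion for the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian model selection for the stochastic block model (SBM) rests on the joint marginal likelihood of a graph and its cluster assignments. Hayashi, Konishi and Kawamoto (2016) expanded this quantity for smooth priors, allowing sparse graphs and empty clusters. We give a short proof of the expansion from Dirichlet's integral, Stirling's formula and one pointwise inequality. It uses neither Laplace's method nor the Hessian of the likelihood. The original statement is false as printed, so we prove a corrected version. Counterexamples show that its error term must change and that smoothness of the prior is not enough.

## 1 Introduction

The SBM describes a graph by dividing its nodes into clusters and giving each pair of clusters an edge probability. To choose the number of clusters, a fully Bayesian method integrates out the parameters. The basic object is then the *joint marginal* $p(X,Z)$ of the adjacency matrix $X$ and the assignments $Z$.

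The main theorem of Hayashi, Konishi and Kawamoto (2016, Theorem 1; hereafter HKK) writes $\log p(X,Z)$ as a maximized log-likelihood, minus explicit penalties, plus a prior term. Their proof computes a Hessian and its determinant, separates three kinds of bicluster, and invokes Laplace's method for the edge parameters and again for the cluster proportions. The version of Laplace's method they quote concerns a fixed phase and a fixed amplitude. In a sparse graph the maximizer escapes to infinity, and with an empty cluster the amplitude changes with the size of the graph. That route therefore also needs a uniform remainder estimate, which is not supplied.

We avoid approximating the likelihood. When the prior is replaced by an exponential function, the integral is a ratio of gamma functions and the expansion is Stirling's formula. A general prior is then squeezed between two linear combinations of exponentials. The resulting proof has three features.

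- **Elementary.** It needs no Hessian determinant and no Gaussian approximation.
- **Unified.** One calculation handles edge parameters and cluster proportions, and one nonnegative weight absorbs every degenerate case.
- **Uniform.** The constants do not deteriorate as the graph becomes sparse.

Theorem 1 is not literally the statement printed by HKK, which cannot be proved. Section 3.2 lists the differences, and Section 5 gives the counterexamples. The complete proof is Appendix A.

**Notation.** The number of clusters $K$ and the prior are fixed. Constants in $O(\cdot)$ may depend on them, and on the compact set in (A1) below, but not on $X$, $Z$ or the number of nodes $N$. We write $\|y\|=\max_i|y_i|$.

## 2 Background

### 2.1 SBM

Graphs are undirected and may have self-edges. Let $n_k$ be the size of cluster $k$. For $k\le l$, bicluster $kl$ contains $M_{kl}$ node pairs, where $M_{kl}=n_kn_l$ for $k<l$ and $M_{kk}=n_k(n_k+1)/2$. Of these pairs, $m_{kl}$ are edges. With cluster probabilities $\gamma_k$ and edge probabilities $\pi_{kl}$, the likelihood is

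$$
p(X,Z\mid\Theta,\eta)=\prod_k\gamma_k^{n_k}\prod_{k\le l}\pi_{kl}^{m_{kl}}(1-\pi_{kl})^{M_{kl}-m_{kl}}. \tag{1}
$$

The natural parameters are $\theta_{kl}=\log\frac{\pi_{kl}}{1-\pi_{kl}}$ and $\eta_k=\log\frac{\gamma_k}{\gamma_K}$, so $\eta_K=0$. The prior is a probability density $p(\Theta,\eta)$, and $p(X,Z)$ is the integral of (1) against it. A prior is *conjugate* (Beta–Dirichlet) if it is proportional to a product of the form (1) with fixed positive exponents. Taking all exponents equal to one gives the *uniform prior* on $(\pi,\gamma)$.

### 2.2 Two Classical Formulas

Let $c_0,\dots,c_r>0$, $u_0=0$ and $\rho_j=e^{u_j}/\sum_{i=0}^r e^{u_i}$. *Dirichlet's integral* is

$$
\int_{\mathbb R^r}\prod_{j=0}^r\rho_j^{c_j}\,du=\frac{\prod_j\Gamma(c_j)}{\Gamma(\sum_jc_j)}. \tag{2}
$$

To obtain it, substitute $t_j=t_0e^{u_j}$ in $\prod_j\int_0^\infty t_j^{c_j-1}e^{-t_j}dt_j$ and integrate over $t_0$.

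*Stirling's formula* gives, uniformly for bounded $a$ with $n\ge1$ and $n+a\ge1$,

$$
\log\Gamma(n+a)=\left(n+a-\tfrac12\right)\log n-n+\tfrac12\log2\pi+O(1/n). \tag{3}
$$

## 3 Asymptotic Evaluation of Marginals

### 3.1 Regular and Degenerate Parameters

Let $S=\{k:n_k>0\}$. We may assume $K\in S$, because changing the reference cluster is a volume-preserving linear change of $\eta$. Put

$$
S'=S\setminus\{K\},\qquad \mathcal R=\{kl:0<m_{kl}<M_{kl}\},\qquad d=|S'|+|\mathcal R|.
$$

Following HKK, let $\alpha=\sum_{k\in S}e^{\eta_k}$ and $\xi_l=\eta_l-\log\alpha$ for $l\notin S$. Split the parameters into a regular part and a degenerate part:

$$
u=(\eta_{S'},\Theta_{\mathcal R})\in\mathbb R^d,\qquad v=\big((\xi_l)_{l\notin S},(\theta_{kl})_{kl\notin\mathcal R}\big).
$$

This change of variables has Jacobian one. Write $p(u,v)$ for the prior in these coordinates, and define

$$
w(v)=\Big(1+\sum_{l\notin S}e^{\xi_l}\Big)^{-N}\prod_{kl\notin\mathcal R}\pi_{kl}^{m_{kl}}(1-\pi_{kl})^{M_{kl}-m_{kl}},\qquad
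h(u)=\int w(v)\,p(u,v)\,dv.
$$

If nothing is degenerate, $h$ is the prior itself. The maximum likelihood estimate $\hat u$ is given by $\hat\eta_k=\log(n_k/n_K)$ and $\hat\pi_{kl}=m_{kl}/M_{kl}$. The error will be governed by the smallest regular count,

$$
n_*=\min\big(\{n_k:k\in S\}\cup\{m_{kl},\,M_{kl}-m_{kl}:kl\in\mathcal R\}\big).
$$

### 3.2 Asymptotic Joint Marginal

As in HKK, let $\bar z_k=n_k/N$, $\overline{zz}_{kl}=m_{kl}/N^2$ for $k<l$, and $\overline{zz}_{kk}=2m_{kk}/N^2$. Set

$$
\begin{aligned}
\mathcal J&=\sup_{\Theta,\eta}\log p(X,Z\mid\Theta,\eta)-R_1-R_2-\ell_N,\\
R_1&=\frac12\sum_{k\in S}\log\bar z_k,\qquad
R_2=\frac12\sum_{kl\in\mathcal R}\log\big(\overline{zz}_{kl}(1-\hat\pi_{kl})\big),\\
\ell_N&=\frac{|S|-1}{2}\log N+\frac{|\mathcal R|}{2}\log\frac{N(N+1)}2,\\
C&=\log h(\hat u)+\kappa,\qquad
\kappa=\frac d2\log2\pi-\frac{\log 2}{2}\,\#\{kl\in\mathcal R:k<l\}.
\end{aligned}
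$$

**Theorem 1.** *Let the prior density $p$ be twice continuously differentiable. Then*

$$
\log p(X,Z)=\mathcal J+C+O(1/n_*) \tag{4}
$$

*in each of the following settings.*

- **(A1)** *The estimate $\hat u$ stays in a fixed compact set, and $p(u,v)=p_1(u)p_2(v)$ for densities $p_1,p_2$ with $p_1>0$ on that set. (The factorization is automatic when nothing is degenerate.)*
- **(A2)** *The first and second derivatives of $\log p$ are bounded, and $(X,Z)$ is arbitrary subject to $n_*\ge n_0$. Here $n_0$ depends only on $K$ and $p$.*
- **(A3)** *The first and second derivatives of $\log p$ are bounded, $p$ is within constant factors of a conjugate prior, and $(X,Z)$ is arbitrary.*

Setting (A1) covers the classical situation of Laplace's method, with an arbitrary smooth prior. The other two allow sparse graphs, unbalanced clusters and any pattern of empty clusters and biclusters. The derivative condition is preserved by sums, products and quotients of positive functions. It holds for conjugate priors, their finite mixtures, and products of Student or logistic densities. Setting (A3) includes any conjugate prior multiplied by a positive $C^2$ function on the closed domain of $(\pi,\gamma)$.

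The term $C$ is HKK's prior term in compact form. Indeed, if $p(\Theta,\eta)=p(\Theta)p(\eta)$, the definition of conditional density gives

$$
\log h(\hat u)=\log p(\hat\Theta_{\mathcal R})+\log p(\hat\eta_{S'})+P+Q,
$$

where, with expectations taken under the prior,

$$
\begin{aligned}
P&=\log\mathbb E\Big[\prod_{kl\notin\mathcal R}\pi_{kl}^{m_{kl}}(1-\pi_{kl})^{M_{kl}-m_{kl}}\,\Big|\,\hat\Theta_{\mathcal R}\Big],\\
Q&=\log\mathbb E\Big[\Big(1+\sum_{l\notin S}e^{\eta_l-\log\hat\alpha}\Big)^{-N}\,\Big|\,\hat\eta_{S'}\Big].
\end{aligned}
$$

When the $\theta_{kl}$ are independent, $P$ splits into a sum. Each edgeless bicluster contributes $P_{kl}=\log\mathbb E(1+e^{\theta_{kl}})^{-M_{kl}}$, and each bicluster of an empty cluster contributes zero.

**Differences from the printed statement.** There are three.

1. *Bookkeeping.* HKK print $1/4$ instead of $1/2$ in the second term of $\ell_N$. By (4), this causes an error of order $\log N$; their later penalty $\tilde\ell_N$ has the right coefficient. Their exponent in $P_{kl}$ is $M_{kl}/2$ for $k<l$, where (1) requires $M_{kl}$. A complete bicluster makes their $R_2$ infinite, so we treat it as degenerate. We keep $P$ as one integral, since it need not split for a dependent prior.

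2. *The rate.* HKK claim the error $O(\min(N,M_*)^{-1})$, where $M_*=\min_{k\in S}n_k^2$. For the uniform prior, this holds on a family of pairs $(X,Z)$ exactly when $1/n_*=O(\min(N,M_*)^{-1})$ on that family (Proposition 1(i)). Thus (4) gives the printed rate wherever the uniform prior does not refute it. In the usual dense and sparse regimes, every regular count is at least of order $N$ and both rates are $O(1/N)$.

3. *The prior.* HKK assume only smoothness. This fails to give either rate for sparse graphs, for empty clusters and for bounded counts (Proposition 1(ii)–(iv)).

### 3.3 Asymptotic Marginal Likelihood

Let $p^*(Z)=p(Z\mid X)$, and let $H$ denote entropy. HKK's criterion, with the corrections above, is $\mathrm{F^2IC}=\mathbb E_{p^*}[\mathcal J+C]+H(p^*)$.

**Corollary 1.** *Under (A3), $\log p(X)=\mathrm{F^2IC}+O(\mathbb E_{p^*}[1/n_*])$. In particular, the error is $O(1)$ uniformly over all graphs.*

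*Proof.* Insert (4) into the identity $\log p(X)=\mathbb E_{p^*}[\log p(X,Z)]+H(p^*)$. ∎

## 4 Related Work

**Conjugate Calculations.** Daudin et al. (2008) derived the integrated classification likelihood of the SBM using Laplace and Stirling approximations. Côme and Latouche (2015) evaluated $p(X,Z)$ exactly for conjugate priors and observed that Stirling's formula recovers the penalties. Yan (2016) carried out this calculation for the uniform prior on dense and sparse graphs. These are the closest predecessors of our proof, and Lemma 1 is essentially their calculation. They do not give a remainder bound for non-conjugate priors.

**Positive Operators.** Controlling a positive linear functional through a few test functions is the idea of Korovkin (1953); see the survey by Altomare (2010). Exponential test functions appear in Boyanov and Veselinov (1970). Lemma 2 is an argument of this kind, proved from scratch. Our contribution is to apply it to $h$, which reduces the general expansion, including its degenerate cases, to the conjugate calculation. The variables $\xi_l$ and the decision to leave degenerate integrals unevaluated are due to HKK.

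**Boundary Behavior.** Fudenberg et al. (2017) study multinomial Bayes estimates for rare events under a comparison with Dirichlet priors similar to (A3). Lee (2026) obtains leading-order Laplace asymptotics for Dirichlet expectations with a fixed maximizer on the boundary. Bilodeau et al. (2022) use Robbins' bounds to show that the Laplace error rate is tight in multinomial models, and Proposition 1(i) uses the same device.

## 5 Counterexamples

Write $\varepsilon=\log p(X,Z)-\mathcal J-C$. Every prior below is positive, infinitely differentiable and of the form $p(\Theta)p(\eta)$, so it satisfies HKK's hypothesis. The proofs are in Appendix B and are not needed for Theorem 1.

**Proposition 1.**

*(i) For the uniform prior,*
$$\varepsilon=\sum_js(c_j)+O(\min(N,M_*)^{-1}),\qquad \frac1{13n}<s(n)<\frac1{12n},$$
*where $c_j$ runs over the counts in the definition of $n_*$.*

*(ii) For $K=1$, a standard Gaussian prior and a graph with $N$ edges, $\varepsilon\sim(\log N)^2/(2N)$, although $n_*=N$.*

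*(iii) There is a prior for which $\varepsilon=\log N+O(1)$ on dense graphs with two equal clusters and one empty cluster.*

*(iv) There is a prior satisfying the derivative condition of (A2) for which $\varepsilon\to\infty$ along a sequence with $n_*=1$.*

**Discussion.** Part (i) shows that $1/n_*$ is the right order. For example, a cluster of about $\sqrt N$ nodes causes an error of order at least $N^{-1/2}$, where the printed bound is $O(1/N)$. Part (ii) shows that neither compactness in (A1) nor the derivative condition in (A2) can be deleted. Parts (iii) and (iv) do the same for the factorization in (A1) and the conjugate comparison in (A3). We do not claim that (A1)–(A3) exhaust the situations in which (4) holds.

## Appendix A: Proof of Theorem 1

There are finitely many patterns $(S,\mathcal R)$, so fix one. For $k\in S$ we have $\gamma_k=(e^{\eta_k}/\alpha)(1+\sum_{l\notin S}e^{\xi_l})^{-1}$. Hence the likelihood (1) factorizes as

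$$
L(u)\,w(v),\qquad L(u)=\prod_j\rho_j(u)^{c_j}. \tag{5}
$$

The indices $j$ are grouped into multinomial *blocks*. One block has probabilities $(e^{\eta_k}/\alpha)_{k\in S}$ and counts $(n_k)_{k\in S}$. Each $kl\in\mathcal R$ gives a block with probabilities $(\pi_{kl},1-\pi_{kl})$ and counts $(m_{kl},M_{kl}-m_{kl})$. If block $b$ has total count $T_b$, then $\hat\rho_j=\rho_j(\hat u)=c_j/T_b$ for $j\in b$. Also $n_*=\min_jc_j\le N$.

Define a number $\Lambda$ and a positive linear functional $\langle\cdot\rangle$ by

$$
e^{\Lambda}=L(\hat u)\,(2\pi)^{d/2}\prod_b\Big(\frac{T_b}{\prod_{j\in b}c_j}\Big)^{1/2},\qquad
\langle g\rangle=e^{-\Lambda}\int_{\mathbb R^d}L(\hat u+y)\,g(y)\,dy .
$$

Since $\sup w=1$, the supremum of the likelihood is $L(\hat u)$. Substituting the counts gives $\Lambda=\mathcal J+\kappa+\frac{|\mathcal R|}2\log(1+\frac1N)$. By (5), $p(X,Z)=\int Lh$, and therefore

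$$
\log p(X,Z)-\mathcal J-C=\log\langle f\rangle+O(1/N),\qquad f(y)=\frac{h(\hat u+y)}{h(\hat u)}. \tag{6}
$$

It remains to show that $\log\langle f\rangle=O(1/n_*)$. We start with monomials.

**Lemma 1.** *Fix real numbers $a_j$, and let $g(y)=\prod_j(\rho_j(\hat u+y)/\hat\rho_j)^{a_j}$. If $c_j+a_j\ge1$ for all $j$, then $\log\langle g\rangle=O(1/n_*)$.*

*Proof.* By (2) and (3), a block with $r+1$ entries and total count $T$ satisfies

$$
\int\prod_j\rho_j^{c_j+a_j}
=\frac{\prod_j\Gamma(c_j+a_j)}{\Gamma(T+\sum_ja_j)}
=(2\pi)^{r/2}\Big(\frac{T}{\prod_jc_j}\Big)^{1/2}\prod_j\hat\rho_j^{\,c_j+a_j}\;e^{O(1/n_*)}.
$$

Divide by $\prod_j\hat\rho_j^{\,a_j}$ and multiply over the blocks. ∎

The next lemma passes from monomials to general functions.

**Lemma 2.** *Fix $A\ge1$. Let $g$ be measurable, with $g(0)=1$ and $|g(y)|\le Ae^{A\|y\|}$. Suppose its restriction to $\|y\|\le1$ is $C^2$, with first and second partial derivatives bounded by $A$. Then $\langle g\rangle=1+O(1/n_*)$ for $n_*\ge A+1$, with a constant depending only on $A$ and $K$.*

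*Proof.* For some $D=D(A,d)$ and all $y$,

$$
\Big|g(y)-1-\sum_i\partial_ig(0)\sinh y_i\Big|\le D\sum_i\big(\cosh(Ay_i)-1\big). \tag{7}
$$

Indeed, for $\|y\|\le1$ the left side is $O(\|y\|^2)$ by Taylor's theorem, and the sum on the right is at least $\|y\|^2/2$. For $\|y\|>1$ the left side is $O(e^{A\|y\|})$, and the sum is at least $e^{A\|y\|}/6$.

Each coordinate of $u$ is the logarithm of a ratio of two of the $\rho_j$. Thus $e^{ty_i}$ is a monomial with exponents $t$ and $-t$, and Lemma 1 gives $\langle e^{ty_i}\rangle=1+O(1/n_*)$ for $t\in\{0,\pm1,\pm A\}$. Consequently $\langle1\rangle-1$, $\langle\sinh y_i\rangle$ and $\langle\cosh(Ay_i)-1\rangle$ are all $O(1/n_*)$. Apply $\langle\cdot\rangle$ to (7). ∎

We now apply the lemmas to the function $f$ in (6). In each setting, $\langle f\rangle=1+O(1/n_*)$ implies the required logarithmic bound once $n_*$ exceeds a constant $n_0$.

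**Setting (A1).** Here $f(y)=p_1(\hat u+y)/p_1(\hat u)$. By compactness, Lemma 2 applies to $f\,\mathbb I(\|y\|\le1)$ with a fixed $A$. Compactness also bounds every $\hat\rho_j$ below, so $N=O(n_*)$.

If $\|y\|>1$, then some $t_j=\log(\rho_j(\hat u+y)/\hat\rho_j)$ has $|t_j|>1/2$. Since $\sum_jc_j(e^{t_j}-1)=0$,

$$
\log\frac{L(\hat u+y)}{L(\hat u)}=-\sum_jc_j(e^{t_j}-1-t_j)\le-\frac{n_*}{10}.
$$

We have $\int f=O(1)$ and $e^\Lambda\ge N^{-d}L(\hat u)$, so this region adds $O(N^de^{-n_*/10})=O(1/n_*)$ to $\langle f\rangle$. This proves (4) for $n_*\ge n_0$. Because $N=O(n_*)$, only finitely many pairs $(X,Z)$ remain, and they are absorbed in the constant.

**Setting (A2).** The first and second derivatives of $\log\alpha$ are bounded, so the hypothesis on $\log p$ persists in the coordinates $(u,v)$. Hence, for some $B\ge1$ and every partial derivative $\partial$ in $u$ of order one or two,

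$$
p(u+y,v)\le e^{B\|y\|}p(u,v),\qquad |\partial p(u,v)|\le B\,p(u,v).
$$

Multiply by $w(v)$ and integrate over $v$. Since $\int h\le1$, the first inequality shows that $h$ is finite everywhere, and the two together justify differentiation under the integral. Thus $h$ satisfies the same two inequalities, and Lemma 2 applies to $f$ with $A=Be^B$.

**Setting (A3).** By (A2), it suffices to show that $\log\langle f\rangle=O(1)$ when $n_*<n_0$. A conjugate prior factorizes as in (5), into $\prod_j\rho_j(u)^{a_j}$ times a function of $v$, with fixed $a_j>0$. So $f$ is within constant factors of the corresponding monomial $g$, and Lemma 1 gives $\log\langle f\rangle=\log\langle g\rangle+O(1)=O(1)$.

Together with (6), this proves Theorem 1. ∎

## Appendix B: Proof of Proposition 1

**(i)** Let $s(n)=\log\Gamma(n)-(n-\frac12)\log n+n-\frac12\log2\pi$. Robbins (1955) proved that $\frac1{12n+1}<s(n)<\frac1{12n}$ for integers $n\ge1$. For the uniform prior, $f$ is the monomial with all $a_j=1$. In the proof of Lemma 1, the error from $\log\Gamma(c_j+1)=\log c_j+\log\Gamma(c_j)$ is then exactly $s(c_j)$. Each denominator contributes $O(1/T_b)$, and $T_b\ge\min(N,M_*/2)$. Now use (6).

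**(ii)** There are $N$ edges and $N'=N(N-1)/2$ non-edges. Put $t=-\hat\theta_{11}=\log\frac{N-1}2$. Then $f(y)=e^{ty-y^2/2}$, so

$$
e^{ty}(2-\cosh y)\le f(y)\le e^{ty}.
$$

For $a\in\{t-1,t,t+1\}$, formula (2) and Stirling's formula, applied at each argument, give

$$
\langle e^{ay}\rangle=\langle1\rangle\,\frac{\Gamma(N+a)}{\Gamma(N)N^{a}}\,\frac{\Gamma(N'-a)}{\Gamma(N')(N')^{-a}}
=1+\frac{t^2}{2N}+O\Big(\frac tN\Big).
$$

Applying $\langle\cdot\rangle$ to the two bounds on $f$ shows that $\langle f\rangle$ has the same expansion. The claim follows from (6).

For the last two parts, take the prior proportional to $F$ times the uniform prior. Let $\mathbb E_0$ denote posterior expectation under the uniform prior, under which $u$ and $v$ are independent. Multiplying the prior by $F$ multiplies $p(X,Z)$ by $\mathbb E_0F(u,v)$ and $h(\hat u)$ by $\mathbb E_0F(\hat u,v)$. By (i),

$$
\varepsilon=\log\frac{\mathbb E_0F(u,v)}{\mathbb E_0F(\hat u,v)}+O(1). \tag{8}
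$$

**(iii)** Take $K=3$, cluster sizes $(N/2,0,N/2)$ and any graph. Let $F=(\rho-\frac12)^2+\gamma_2^2$, where $\rho=\gamma_1/(\gamma_1+\gamma_3)$ depends only on $u$ and $\gamma_2$ depends only on $v$. Under $\mathbb E_0$, we have $\rho\sim\mathrm{Beta}(\frac N2+1,\frac N2+1)$ and $\gamma_2\sim\mathrm{Beta}(1,N+2)$. Therefore

$$
\mathbb E_0\left(\rho-\tfrac12\right)^2=\frac1{4(N+3)},\qquad \mathbb E_0\gamma_2^2=\frac2{(N+3)(N+4)}.
$$

Since $\hat\rho=\frac12$, the ratio in (8) equals $1+(N+4)/8$.

**(iv)** Take $K=2$, $n_1=2$, $m_{11}=m_{12}=1$ and $F=(\pi_{12}/(\pi_{11}+\pi_{12}))^3$. The derivative condition holds by its closure under sums, products and quotients. The denominator in (8) is of order $N^{-3}$. Under $\mathbb E_0$, the variables $\pi_{11}\sim\mathrm{Beta}(2,3)$ and $\pi_{12}\sim\mathrm{Beta}(2,2N-4)$ are independent. The event $\pi_{11}\le1/N\le\pi_{12}$ thus has probability of order $N^{-2}$, and $F\ge1/8$ on it. Hence $\varepsilon\ge\log N-O(1)$. ∎
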